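\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Le}[Thm]{Lemma}

\title{The Last Round Suffices:\\ A Correction and a Short Proof of the AC-Band Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem on AC-Band, which gives a budget sufficient for this algorithm configurator to return an $\epsilon$-best configuration with a specified probability.
As printed, the theorem is false: under its assumptions, the promised probability can be arbitrarily close to one while the true probability is zero.
The original proof, however, uses two hypotheses in a stronger form than stated.
With these two corrected, we prove the theorem with the printed budget formula and the printed probability by looking only at the last round of the last epoch.
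We also show that neither correction can be dropped.
\end{abstract}

\section{Introduction}

In algorithm configuration (AC), one tunes the parameters of a target algorithm by running candidate configurations on sample problem instances.
AC-Band, due to \citet{acband}, does this through a sequence of elimination tournaments in which small groups of configurations are run in parallel.
Its main theorem states that an explicit number of instances suffices to return, with a specified probability, a configuration that is within $\epsilon$ of the best in every group containing it.
The original proof follows a good configuration through all rounds of a tournament, using three cases and a relabeling whenever that configuration is eliminated.
It then sums the resulting budgets over all tournaments.

The literal statement cannot be proved, since it is false (Section~\ref{sec:counter}).
Two of its hypotheses are weaker than what the original proof uses.
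First, the convergence time in the budget is defined in a way that does not make the observed statistics accurate.
Second, the assumption that turns local optimality into global optimality is stated for a fixed configuration and uniformly random groups, but is applied to the returned configuration and the groups it played in.

We correct these two hypotheses and prove the resulting theorem for the same algorithm, budget formula and probability (Theorem~\ref{thm:main}).
The idea is that no configuration has to be followed at all.
The last round consists of one group with one survivor.
A count of the rounds shows that this group is evaluated accurately, so its survivor is nearly optimal in it, and this is all that the printed probability requires.
The proof uses no result of \citet{acband}.
It also reaches the printed budget formula, whereas the original derivation ends with a larger one.

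\section{Related Work}

\textbf{Theoretical advances in AC.}
Configurators with runtime guarantees begin with \citet{kleinberg} and \citet{weisz}, and \citet{graham} give guarantees for utility objectives; see \citet{survey} for an overview.
The work closest to ours is the analysis in Appendices B and C of \citet{acband}, whose arXiv version we refer to throughout.
We are not aware of another proof or of an earlier correction.

\textbf{HPO.}
In hyperparameter optimization (HPO), \citet{jamieson} analyze Successive Halving for arbitrary convergent loss sequences.
The inequality in Lemma~\ref{le:compare} is their observation that errors below half a gap cannot reverse a comparison.
Bounding the required accuracy from below by a multiple of $\epsilon$ appears in the analysis of Hyperband \citep{li}.

\textbf{Bandit methods for AC.}
\citet{cse} introduce the tournament used by AC-Band and analyze it when one arm is strictly best in every group containing it.
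Theorem~\ref{thm:more}(b) adapts their survival argument to a set of good arms.
It is known from dueling bandits that finding an $\epsilon$-best arm efficiently requires structure: knockout tournaments succeed under strong stochastic transitivity and a triangle inequality \citep{fal17}, while under weak stochastic transitivity alone quadratically many comparisons are needed \citep{fal18}.
Our counterexamples reflect the same obstacle.

\section{Problem Formulation}

We use the setting of \citet{acband}.
Let $\Theta$ be the configuration space and $k\ge2$.
A \emph{group} is a set $G\subseteq\Theta$ with $2\le|G|\le k$.

\paragraph{Algorithm Configurator.}
Running a group on one problem instance takes one unit of budget and yields a cost for each member, which may depend on the group.
A fixed map $s:\bigcup_{t\in\N}\mathbb{R}^t\to\mathbb{R}$ turns the first $t$ costs of $\theta$ in $G$ into a statistic $s_{\theta|G}(t)$, with larger values being better.
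\begin{description}
\item[(A1)] The limit $S_{\theta|G}=\lim_{t\to\infty}s_{\theta|G}(t)$ exists for every group $G$ and every $\theta\in G$.
\end{description}
The \emph{gap} of $\theta$ in $G$ is $\Delta_{\theta|G}=\max_{u\in G}S_{u|G}-S_{\theta|G}$.
The sorted gaps are $0=\Delta_{(1)|G}\le\Delta_{(2)|G}\le\cdots$.

\paragraph{$\epsilon$-optimal Configurations.}
Fix $\epsilon>0$.
A configuration $\theta$ is \emph{locally $\epsilon$-best in $G$} if $\Delta_{\theta|G}\le\epsilon$.
It is \emph{$\epsilon$-best} if this holds in every group containing it.
The remaining original assumptions are as follows, where $\psi:\N\to[0,1]$ is strictly decreasing.
\begin{description}
\item[(A2)] A fraction $\alpha\in(0,1)$ of the configurations is $\epsilon$-best.
\item[(A3)] For every $\theta\in\Theta$ and $M\in\N$, if $G_1,\dots,G_M$ are drawn independently and uniformly from the groups containing $\theta$, then
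\[
\P\big(\theta\text{ is locally $\epsilon$-best in }G_1,\dots,G_M\ \Rightarrow\ \theta\text{ is $\epsilon$-best}\big)\ge1-\psi(M).
\]
\end{description}
For a failure probability $\delta\in(0,1)$, put $N=\lceil\log_{1-\alpha}\delta\rceil$.

\section{AC-Band Algorithm}

We first recall the tournament and then the way AC-Band calls it.

\paragraph{Combinatorial Successive Elimination.}
CSE receives $n\ge k$ configurations, a budget $B'$, and a nondecreasing function $f:\{1,\dots,k\}\to\{1,\dots,k\}$ with $f(y)<y$ for $y\ge2$.
Let $g(y)=f(k)\lfloor y/k\rfloor+(y\bmod k)$ and
\[
R=R_1+R_2,\qquad R_1=\min\{j\ge0:g^{\circ j}(n)\le k\},\qquad R_2=\min\{j\ge0:f^{\circ j}(k)=1\}.
\]
A round with $y\ge k$ active configurations forms $P=\lfloor y/k\rfloor$ disjoint groups of size $k$, and the remaining configurations advance without being run.
A round with $2\le y<k$ puts all of them into $P=1$ group.
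Each group $G$ is run on $\lfloor B'/(PR)\rfloor$ new instances, and its $f(|G|)$ members with the largest statistics survive.
Ties, and groups that receive no instance, are ranked arbitrarily.
After at most $R$ rounds one configuration remains, and it is returned.\footnote{The original pseudocode uses a closed formula for the number of groups that can undercount them or be zero. We take $P$ to be the actual number. We also bound $f_e$ below by $1$, as its stated range requires. The condition $n\ge k$ is part of the original input specification.}

\paragraph{AC-Band.}
Given a budget $B$ and an integer $n_0>N$, set
\begin{gather*}
E=\Big\lceil\log_2\frac{n_0}{n_0-N}\Big\rceil,\qquad q=1+\frac{k-1}{E}\in(1,k],\\
C_1=\log_q2,\qquad C_2=1+\log_q\Big(n_0+\frac{4n_0}{n_0-N}\Big),\qquad C_3=\lceil\log_qk\rceil .
\end{gather*}
We abbreviate $L_e=C_2+C_3-eC_1$ and
\[
W=\sum_{e=1}^{E}\frac{L_e}{2^e}=\frac{C_1E-(2^E-1)(2C_1-C_2-C_3)}{2^E},
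\]
where the sum telescopes because $L_e/2^e=L_{e+1}/2^{e-1}-L_{e+2}/2^e$.
All its terms are positive by Lemma~\ref{le:rounds}.

AC-Band samples a configuration $\theta_0$.
In epoch $e=1,\dots,E$, it obtains $\theta_e$ by calling CSE on $\theta_{e-1}$ and $n_e-1$ uniformly sampled new configurations, with
\[
n_e=\Big\lceil\frac{n_0}{2^e}\Big\rceil+1,\qquad
f_e(y)=\max\Big\{1,\Big\lfloor\frac{ye}{e+k-1}\Big\rfloor\Big\},\qquad
B_e=\frac{BL_e}{2^eW}.
\]
These calls are valid when $k\le n_E$, which we assume.
We write $R^e$ for the value of $R$ in epoch $e$, and $\theta^*=\theta_E$ for the output.

\section{Theoretical Guarantees}\label{sec:guarantees}

The main theorem of \citet{acband} asserts the following for a certain convergence time $\bar\gamma^{-1}$.
Under (A1)--(A3), if $B\ge\bar\gamma^{-1}n_0W/k$, then $\theta^*$ is $\epsilon$-best with probability at least
\begin{equation}\label{eq:printed}
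\min\big\{1-\delta,\ 1-\psi\big((R^E)^{-1}\big)\big\}.
\end{equation}
For $R^E>1$ this expression needs $\psi$ at a fractional argument, and we allow any nonincreasing extension of $\psi$.
We make two corrections.

\paragraph{Convergence Time.}
For $\eta>0$, let
\[
T_G(\eta)=\min\big\{t_0\in\N:\ |s_{\theta|G}(t)-S_{\theta|G}|<\eta\ \text{ for all }\theta\in G\text{ and all }t\ge t_0\big\},
\]
which is finite by (A1). Put
\[
\Gamma=1+\max_{e,G}\,T_G\Big(\tfrac12\max\big\{\epsilon,\ \Delta_{(f_e(|G|)+1)|G}\big\}\Big),
\]
where $e$ ranges over the epochs and $G$ over the groups of epoch $e$ that contain $\theta^*$.
The printed $\bar\gamma^{-1}$ is this quantity with four relaxations:
(i) it takes the minimum over the members of $G$;
(ii) it asks for accuracy at one time rather than from that time on;
(iii) it replaces the gap by its maximum over the rounds of the epoch; and
(iv) it has $\le$ in place of $<$.
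The original proof argues as if (i)--(iii) were absent, and it counts ties in favor of the better configuration.

\paragraph{From Local to Global.}
The last step of the original proof applies (A3) to the output and to the groups it met in epoch $E$.
We state the assumption for these objects.
\begin{description}
\item[(A3$'$)] For $1\le M\le R^E$, let $\mathcal G_M$ be the set of groups that contain $\theta^*$ in the last $M$ rounds of epoch $E$ (in all its rounds, if there are fewer). Then
\[
\P\big(\theta^*\text{ is locally $\epsilon$-best in all }G\in\mathcal G_M\ \Rightarrow\ \theta^*\text{ is $\epsilon$-best}\big)\ge1-\psi(M).
\]
\end{description}

Like $\bar\gamma^{-1}$, the quantity $\Gamma$ depends on the run, so the budget condition below is an event.
Both theorems of this section are proved in Appendix~\ref{app:acband}.

\begin{Thm}\label{thm:main}
Under (A1) and (A3$'$), the probability that
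\begin{equation}\label{eq:budget}
B\ \ge\ \Gamma\cdot\frac{n_0}{k}\cdot\frac{C_1E-(2^E-1)(2C_1-C_2-C_3)}{2^E}
\end{equation}
holds and $\theta^*$ is not $\epsilon$-best is at most $\psi(1)$.
In particular, if \eqref{eq:budget} holds almost surely, then AC-Band returns an $\epsilon$-best configuration with probability at least
\[
1-\psi(1)\ \ge\ \min\big\{1-\delta,\ 1-\psi\big((R^E)^{-1}\big)\big\}.
\]
\end{Thm}

Assumption (A3$'$) is strong.
It concerns the algorithm as well as the problem and, as in the original proof, it supplies the whole passage from local to global optimality.
This is why (A2) is not needed.
The original proof invokes it with $M=R^E$, whereas we use $M=1$.

The original appendix actually ends with a variant of the theorem, in which $n_0$ is replaced by $n_0+2^{E+1}$ in the budget and the probability is $\min\{1-\delta,1-1/R^E\}$.
The latter equals $\min\{1-\delta,1-\psi(R^E)\}$ for $\psi(M)=1/M$.
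Part (a) below proves this variant when $f_E(k)=1$, which includes $k=2$ and $E\le2$.
In general the variant is false even after both corrections (Section~\ref{sec:counter}).

Part (b) replaces (A3$'$) by a condition on the problem alone.
\begin{description}
\item[(A4)] If a group contains an $\epsilon$-best configuration, then all its members with gap $0$ are $\epsilon$-best.
\end{description}
This holds whenever the limits do not depend on the group, since then any configuration whose limit is at least that of an $\epsilon$-best one is itself $\epsilon$-best.
For a group $G$ of epoch $e$ that contains an $\epsilon$-best configuration, let $d(G)$ be the $f_e(|G|)$-th smallest gap among its members that are not $\epsilon$-best, or $\infty$ if there are too few such members.
By (A4), $d(G)>0$.
Let $\Gamma'$ be the maximum of $T_G(d(G)/2)$ over these groups in all epochs, with $T_G(\infty)=1$ and $\max\emptyset=1$.

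\begin{Thm}\label{thm:more}
Assume (A1) and let $\Lambda=(n_0+2^{E+1})W/k$.
\begin{enumerate}
\item[(a)] Under (A3$'$), if $f_E(k)=1$, then $\P(B\ge\Gamma\Lambda\text{ and $\theta^*$ is not $\epsilon$-best})\le\psi(R^E)$.
\item[(b)] Under (A2) and (A4), $\P(B\ge\Gamma'\Lambda\text{ and $\theta^*$ is not $\epsilon$-best})\le\delta$.
\end{enumerate}
\end{Thm}

\section{Counterexamples}\label{sec:counter}

We ask three questions, and the answer to each is no.
\textbf{Q1}: Does the theorem hold under the printed (A3)?
\textbf{Q2}: Can any of the relaxations (i)--(iv) be kept?
\textbf{Q3}: Does Theorem~\ref{thm:more}(a) hold without the condition $f_E(k)=1$?

Any deterministic sequences $s_{\theta|G}(t)$ on a finite $\Theta$ can be realized by giving each pair $(\theta,G)$ its own constant cost and defining $s$ accordingly.
We call the statistics \emph{exact} if $s_{\theta|G}(t)=S_{\theta|G}$ for all $t$, as for constant costs and the arithmetic mean.
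In that case $\bar\gamma^{-1}=\Gamma=2$, so every sufficiently large $B$ meets the budget conditions.

\paragraph{Q1}
Let $\Theta$ be the disjoint union of sets $X$ and $Z$ of size $m\ge2$, and let $k=2m$ and $\epsilon=1/2$.
Take exact statistics equal to $1$ on $X$ and $0$ on $Z$, with one exception: a fixed $z\in Z$ has $S_{z|\Theta}=3/2$ in the full group.
The $\epsilon$-best configurations are those in $X$, so $\alpha=1/2$.
A member of $Z$ lies in $2^{2m-1}-1$ groups.
It is locally $\epsilon$-best in at most $2^{m-1}$ of them, namely those inside $Z$ and possibly $\Theta$.
Hence (A3) holds with $\psi(M)=2^{(1-m)M}$.

Choose $\delta=2^{1-k}$ and $n_0=2(k-1)$.
Then $N=k-1$, $E=1$, $n_1=k$ and $R^E=1$.
AC-Band evaluates the single group $\Theta$ and returns $z$ for every $B\ge1$.
Its success probability is $0$, while \eqref{eq:printed} equals $1-2^{1-m}$.
So the printed theorem is false, and it stays false with $\Gamma$ in place of $\bar\gamma^{-1}$.

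The failure also occurs for $k=2$, through a Condorcet cycle.
Let $\Theta=\{a\}\cup\mathbb Z_3$ and $\epsilon=1/4$.
Take exact statistics $(2/5,3/5)$ on each pair $(a,j)$ and $(2/3,1/3)$ on each pair $(j,j+1)$.
These are the probabilities of finishing first when $a$ is fastest with probability $2/5$ and slowest otherwise, and the others finish in a uniformly random cyclic shift of $0,1,2$.
Only $a$ is $\epsilon$-best, and (A3) holds with $\psi(M)=(2/3)^M$.
But $a$ loses every comparison, so it is never returned.

\paragraph{Q2}
Let $\Theta=\{0,-1,-3,-7\}$, $S_{\theta|G}=\theta$, $k=2$, $\epsilon=\delta=1/2$, $n_0=6$ and $B=16$.
Only $0$ is $\epsilon$-best.
Here $N=3$, $E=1$, $n_1=4$ and $n_0W/k=\frac32(1+\log_214)<8$.
The two pairs of the first round get $4$ instances each, and the final pair gets $8$.
Let the statistics be exact, except that in each pair $G=\{0,z\}$
\[
\big(s_{0|G}(8),\,s_{z|G}(8)\big)=
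\begin{cases}
(0,\ 1)&\text{for relaxation (i) or (ii)},\\
(\frac z2-\frac14,\ \frac z2+\frac14)&\text{for relaxation (iii)},\\
(\frac z2,\ \frac z2),\text{ with the tie going to }z,&\text{for relaxation (iv)}.
\end{cases}
\]
The final pair is $\{0,z\}$ with $z\in\{-1,-3\}$, and $z$ is returned.
It is not locally $\epsilon$-best in that pair, so (A3$'$) holds for every $\psi$.
With $\psi(u)=(2/3)^u$, (A3) holds too and \eqref{eq:printed} is positive.

Yet the relaxation in question alone lowers $\Gamma$ to $2$, so the budget condition is met.
For (i), the statistic of $0$ is exact.
For (ii), all statistics are exact at $t=1$.
For (iii), the errors are at most $|z|/2+1/4$, while $z$ won its first round by at least $|z|+1$.
For (iv), the errors are at most $|z|/2$.

\paragraph{Q3}
Let $\Theta=\{a,1,\dots,21\}$, $k=4$ and $\epsilon=1/2$, with exact statistics.
For a number $j$, put $S_{j|G}=j$ if $|G|\ge3$ and $S_{j|G}=-j$ if $|G|=2$.
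Let $S_{a|G}$ be $1/4$ less than the largest limit of the other members of $G$.
Only $a$ is $\epsilon$-best, because $j>1$ fails in $\{1,j\}$ and $1$ fails in $\{1,2,3\}$.
As $a$ is never first in a group, it wins no epoch once $B$ is large.

Choose $\delta=(21/22)^{21}<1/2$ and $n_0=24$.
Then $N=21$, $E=3$, $n_E=4$, $f_E(4)=2$ and $R^E=2$.
With probability $19/22$, $a$ is not among the three new configurations of the last epoch.
The output is then the second largest of four numbers, so it was not locally $\epsilon$-best in the first round of that epoch.
Hence (A3$'$) holds with $\psi(M)=1/M$.
The success probability is $0$, although $\min\{1-\delta,1-\psi(R^E)\}=1/2$.

\section{Conclusion}

We showed that the guarantee for AC-Band is false as printed and that, after two necessary corrections, it follows from the last round alone.
The short proof makes visible how much rests on the local-to-global assumption, and Theorem~\ref{thm:more}(b) gives a guarantee without it.
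A natural question for future work is whether a validation phase on fresh, uniformly random groups can make the printed (A3) usable at a comparable budget.

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
\hline
$s_{\theta|G}(t)$, $S_{\theta|G}$, $\Delta_{\theta|G}$ & Statistic, limit and gap of $\theta$ in the group $G$\\
$T_G(\eta)$ & Time from which all errors in $G$ stay below $\eta$\\
$\Gamma$, $\Gamma'$ & Convergence times in the budget conditions\\
$n_e$, $f_e$, $B_e$ & Size, survivor function and budget of epoch $e$\\
$R^e$ & Number of rounds for which epoch $e$ reserves budget\\
$L_e$, $W$ & $C_2+C_3-eC_1$ and $\sum_{e\le E}L_e/2^e$\\
$\theta^*$ & Output of AC-Band\\
\hline
\end{tabular}

\section{One Elimination Step of CSE}

\begin{Le}\label{le:compare}
Let $G$ be run on $b\ge T_G(\eta/2)$ instances, and let $u\in G$ have gap $0$.
Then every $w\in G$ with $s_{w|G}(b)\ge s_{u|G}(b)$ has gap less than $\eta$.
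In particular, if $\eta=\max\{\epsilon,\Delta_{(2)|G}\}$ and $w$ is the only survivor, then $w$ is locally $\epsilon$-best in $G$.
\end{Le}

\begin{proof}
We have $S_{u|G}<s_{u|G}(b)+\eta/2\le s_{w|G}(b)+\eta/2<S_{w|G}+\eta$.
Every gap is $0$ or at least $\Delta_{(2)|G}$, so a gap below $\max\{\epsilon,\Delta_{(2)|G}\}$ is below $\epsilon$.
\end{proof}

\section{Guarantees for AC-Band}\label{app:acband}

\subsection{Number of Rounds}

\begin{Le}\label{le:rounds}
In every epoch $e$, we have $R_2\le C_3$ and $R^e\le1+\log_qn_e+C_3\le L_e$.
\end{Le}

\begin{proof}
Since $f_e(y)\le\max\{1,y/q\}$, we get $R_2\le C_3$ and $f_e(k)\le k/q$.
For $y>k$, the bound $\lfloor y/k\rfloor\ge(y-k)/k$ gives
\[
g(y)-k=(y-k)-(k-f_e(k))\lfloor y/k\rfloor\le(y-k)f_e(k)/k\le(y-k)/q .
\]
The integer $y-k$ starts below $n_e$, so $R_1\le\lceil\log_qn_e\rceil$.
Finally, $2^{e-1}\le2^{E-1}<n_0/(n_0-N)$ yields
\[
L_e-1-C_3=\log_q\Big(\frac{n_0}{2^e}+\frac{4n_0}{2^e(n_0-N)}\Big)\ge\log_q\Big(\frac{n_0}{2^e}+2\Big)\ge\log_qn_e.\qedhere
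\]
\end{proof}

\begin{Le}\label{le:constant}
With $x=n_0/2^E$, we have $kR^E/x\le L_E$.
\end{Le}

\begin{proof}
For $x\ge k$ this follows from Lemma~\ref{le:rounds}.
Otherwise $n_E=\lceil x\rceil+1$ is $k$ or $k+1$, and $R^E$ is $R_2$ or $R_2+1$, respectively.
Lemma~\ref{le:rounds} gives $L_E\ge1+\log_qk+C_3\ge\max\{3,2C_3\}$, so it suffices to bound $kR^E/x$ by this maximum.
Note that $x>n_E-2$, and that $x>1/2$ because $2^{E-1}<n_0$.
If $E=1$, then $2x=n_0\ge2$ is an integer, so $x\ge\max\{1,n_E-3/2\}$.
\begin{itemize}
\item If $k\ge4$ or $E=1$, then $x\ge k/2$ for $n_E=k$ and $x\ge3k/4$ for $n_E=k+1$.
Thus $kR^E/x\le\max\{2R_2,\frac43(R_2+1)\}\le\max\{3,2R_2\}\le\max\{3,2C_3\}$.
\item If $k=3$, then $kR^E/x\le3R_2$.
Either $R_2=1$, or $R_2=2$ and $f_E(3)=2$, which forces $q\le3/2$ and $C_3\ge3$.
\item If $k=2$ and $E\ge2$, then $R_2=1$ and $kR^E/x\le4$, while $q\le3/2$ gives $C_3\ge2$.\qedhere
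\end{itemize}
\end{proof}

\subsection{Sufficient Budget}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A round with more than $k$ active configurations leaves at least two of them active.
So the last round of epoch $E$ consists of a single group $G$, whose only survivor is $\theta^*$.
If \eqref{eq:budget} holds, that is, if $B\ge\Gamma n_0W/k$, then Lemma~\ref{le:constant} gives
\[
\frac{B_E}{R^E}=\frac{BL_E}{2^EWR^E}\ge\Gamma\,\frac{xL_E}{kR^E}\ge\Gamma .
\]
As $\Gamma$ is an integer, $G$ is run on at least $\Gamma\ge T_G(\frac12\max\{\epsilon,\Delta_{(2)|G}\})$ instances.
By Lemma~\ref{le:compare}, $\theta^*$ is locally $\epsilon$-best in $G$.
If $\theta^*$ is nevertheless not $\epsilon$-best, then the implication in (A3$'$) fails for $M=1$.
This has probability at most $\psi(1)\le\psi((R^E)^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:more}]
A round of epoch $e$ has $P\le n_e/k\le(n_0+2^{E+1})/(2^ek)$ groups, and $R^e\le L_e$.
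Hence $B_e/(PR^e)\ge B/\Lambda$, and every group is run on at least $\lfloor B/\Lambda\rfloor$ instances.

(a) Every group of epoch $E$ has one survivor.
If $B\ge\Gamma\Lambda$, Lemma~\ref{le:compare} shows that $\theta^*$ is locally $\epsilon$-best in all its groups of that epoch.
Apply (A3$'$) with $M=R^E$.

(b) As observed by \citet{acband}, at least $\sum_{e\le E}n_0/2^e=n_0(1-2^{-E})\ge N$ configurations are sampled.
So one of them is $\epsilon$-best, except with probability at most $(1-\alpha)^N\le\delta$.
Let $B\ge\Gamma'\Lambda$, and suppose that a group $G$ has an $\epsilon$-best member but no $\epsilon$-best survivor.
Then $d(G)$ is finite and some survivor $w$ has gap at least $d(G)$.
By (A4), a member $u$ with gap $0$ is $\epsilon$-best, so it was eliminated and its statistic is at most that of $w$.
This contradicts Lemma~\ref{le:compare} with $\eta=d(G)$.
Therefore, once an $\epsilon$-best configuration has been sampled, one is active at all later times, and $\theta^*$ is $\epsilon$-best.
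\end{proof}

\subsection{Discussion of Sufficient Budget}

The proof of Theorem~\ref{thm:main} uses only the term of $\Gamma$ that belongs to the final group, so the other terms can be dropped from \eqref{eq:budget}.
Lemma~\ref{le:constant} serves only to reach the printed factor $n_0/k$.
For the larger factor $(n_0+2^{E+1})/k$ obtained in the original appendix, it can be skipped, since $k\le n_E\le x+2$ and Lemma~\ref{le:rounds} give $kR^E\le(x+2)L_E$ at once.

\end{document}
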